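# Convolutional Neural Flow Operators and Their Action on Constants: Exact Closures and Best Approximation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which operators can be approximated by periodic convolutional neural flows when the number of channels is fixed and no encoder or decoder is used. These flows commute with translations and act on constant functions as fully connected flows. We prove that, with at least two channels, there is no other restriction: the best uniform error for a continuous equivariant operator on a compact set equals the best error on the constant functions in that set. This holds for the composition and separation structures, for kernels of arbitrarily small support, and on every connected compact Lie group. For the separation structure it holds for each time horizon. It fails on every periodic grid with more than one point. With one channel, a convex activation and a positive activation coefficient, exactly one further obstruction appears, namely Jensen's inequality. The error identity also extends to finite-depth plain and ResNet-type architectures.

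## 1. Introduction

Convolutional architectures are a standard tool for learning maps between function spaces, and their continuous-depth limits are controlled evolution equations [10, 18]. In practice such models have few channels, small kernels and many layers. Their approximation theory mostly concerns a different regime, in which the number of channels grows with the accuracy.

With unboundedly many channels, convolutional networks are universal among equivariant maps [12, 17, 19]. Fourier neural operators are universal among all continuous operators once position-dependent parameters break the symmetry [11, 13]. At fixed width, the flows of affine fields together with one nonlinear activation approximate all orientation-preserving diffeomorphisms of $\mathbb R^D$ [3, 7].

Two works treat convolutional flows with a fixed number of channels, both on finite grids. Li, Lin and Shen [15] prove universality among equivariant maps on periodic grids, with the error measured in $L^p$ over the inputs. This norm ignores inputs that have a symmetry. Cai and Tai [4] prove uniform approximation of diffeomorphisms under zero padding. They observe that periodic padding preserves constant images and therefore rules out this property. To our knowledge, the uniform closure in the periodic case has not been identified.

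Chen, He and Tai [5] introduced neural flow operators with composition and separation structures on function spaces, and proved a universal approximation theorem for their convolutional versions [5, Theorem 5.1]. In that proof, a non-convolutional linear encoder turns the input into many *constant* functions. The flow acts only on these constants, and a decoder rebuilds the output. This suggests a question: **if the encoder and decoder are removed and the number of channels is fixed, what can the flow do on the nonconstant functions?**

We show that it can do anything that symmetry and continuity allow. Our results are the following.

1. With $D\ge2$ channels, the best uniform error for an equivariant operator equals the best error of a fully connected flow in $\mathbb R^D$ on the constant inputs (Theorem 4.1). This identifies the closure of both flow structures. For example, the solution operator of the periodic two-dimensional Navier–Stokes equations needs no channel beyond its two velocity components.
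2. With one channel we also identify the closure (Theorem 5.1). For a convex activation with positive coefficient, Jensen's inequality is a second obstruction, and there are no others.
3. The error identity holds for plain and residual networks with a fixed Leaky ReLU activation (Theorem 6.1).

The idea is that high frequencies can serve as memory. A nonconstant input can be copied equivariantly into frequencies that it does not occupy, and the output can then be computed from the copy. A constant input cannot be copied in this way.

Computing through auxiliary coordinates is the idea behind augmented neural ODEs [20]. Here those coordinates have to be found inside the state space and have to respect the symmetry. We also use the small-time conjugation method of geometric control (see [1], and [3] for neural flows), the differentiation argument of [14], the description of an equivariant map by its value at one point [12, 17, 19], and the Noetherian argument for finite separating sets from invariant theory [6].

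Section 2 defines the models, and Section 3 describes their action on constants. Section 4 proves the main theorem. Sections 5 and 6 treat one channel and finite depth, and Section 7 concludes.

## 2. Convolutional neural flow operators

### 2.1. The models

Let $G$ be a connected compact Lie group of positive dimension, with neutral element $1_G$ and Haar probability measure. The main example is the torus $\mathbb T^d$. Put $\mathcal Z=L^2(G;\mathbb R)$ and
$$(\tau_gz)(x)=z(g^{-1}x),\qquad \langle z\rangle=\int_G z(x)\,dx .$$
We identify $\mathbb R^D$ with the constant functions in $\mathcal Z^D$. Matrices and activations act pointwise. A map $\mathcal O$ on a set $\mathcal C$ of functions is *equivariant* if $\mathcal O(\tau_gv)=\tau_g\mathcal O(v)$ whenever $v$ and $\tau_gv$ both lie in $\mathcal C$.

Fix any open neighborhood $U$ of $1_G$. A kernel $W:G\to\mathbb R^{D\times D}$ is *admissible* if it is smooth and supported in $U$. It acts by
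$$(W*z)(x)=\int_GW(y)\,z(xy^{-1})\,dy .$$

Throughout, $\psi,\sigma:\mathbb R\to\mathbb R$ are Lipschitz and not affine, and $\sigma$ takes both signs. An example is the Leaky ReLU $\sigma_a(s)=\max(s,as)$ with $0<a<1$. The case of ReLU is covered by Remark 4.10.

**Definition 2.1.** Following [5], consider the equations
$$\dot z=\sigma(W_t*z+b_t)\qquad\text{(composition structure)},\tag{2.1}$$
$$\dot z=W_t*z+b_t+\alpha_t\psi(z)\qquad\text{(separation structure)}\tag{2.2}$$
on $\mathcal Z^D$. The admissible kernels $W_t$, the biases $b_t\in\mathbb R^D$ and the scalars $\alpha_t$ are piecewise constant in time. We write $\mathbf F^c$ and $\mathbf F^s$ for the sets of their flow maps over all finite horizons. For $0<T\le\infty$, we write $\mathbf F^s_T$ for the flow maps of (2.2) with $\alpha_t\equiv1$ and horizon at most $T$. When discussing $\mathbf F^c$, we set $\psi=\sigma$.

These vector fields are Lipschitz and equivariant, so every flow map is an equivariant homeomorphism of $\mathcal Z^D$.

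### 2.2. Limits of flow maps

For a set $\mathbf A$ of continuous maps, $\overline{\mathbf A}$ denotes the continuous maps that can be approximated by members of $\mathbf A$ uniformly on each compact set. Approximating the outer factor first shows that $\overline{\mathbf A}\circ\overline{\mathbf B}\subset\overline{\mathbf A\circ\mathbf B}$. We often use the fact that pointwise convergence with a common Lipschitz constant is uniform on compact sets. The flow of a field $V$ is written $e^{tV}$.

**Lemma 2.2.** *Let $V,V',V_n$ be Lipschitz fields on a Hilbert space, and let $t\ge0$. The following limits are uniform on compact sets.*

(a) *If $V_n\to V$ pointwise with a common Lipschitz constant $L$, then $e^{tV_n}\to e^{tV}$.*

(b) *$(e^{tV/n}e^{tV'/n})^n\to e^{t(V+V')}$ and $(\mathrm{id}+tV/n)^n\to e^{tV}$.*

*Proof.* Gronwall's inequality gives
$$\|e^{tV_n}z-e^{tV}z\|\le e^{Lt}\int_0^t\|(V_n-V)(e^{sV}z)\|\,ds,$$
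which tends to zero by dominated convergence. The flows are $e^{Lt}$-Lipschitz, so (a) follows. In (b), each step has Lipschitz constant $1+O(1/n)$ and error $O(1/n^2)$ on bounded sets. ∎

We call a map *instantaneous* if it belongs to
$$\mathbf I=\bigcap_{T>0}\overline{\mathbf F^s_T}.$$
This is the analogue of small-time approximate reachability in [1]. The set $\mathbf I$ is closed and stable under composition.

**Lemma 2.3.** *We have $\mathbf F^s_\infty\subset\overline{\mathbf F^c}$. Moreover, $\mathbf F\circ\mathbf I\subset\overline{\mathbf F}$ for each class $\mathbf F$ of Definition 2.1.*

*Proof.* Consider the Lipschitz fields whose forward flows lie in $\overline{\mathbf F^c}$. By Lemma 2.2 they form a convex cone, closed under the limits in part (a). This cone contains:

- all constant fields, because the vectors $\sigma(b)$ fill a neighborhood of $0\in\mathbb R^D$;
- the fields $W*z$, because $\epsilon^{-1}(\sigma(p+\epsilon W*z)-\sigma(p))\to\sigma'(p)\,W*z$ at a point $p$ with $\sigma'(p)\ne0$;
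- the field $\sigma(z)$, by letting $W$ run through an approximate identity.

This proves the first claim. The second follows for the classes with unrestricted horizon, since they are stable under composition. For finite $T$, a member of $\mathbf F^s_T$ is a limit of flows with horizon less than $T$, and the remaining time suffices for an instantaneous map. ∎

## 3. Constant functions recover fully connected flows

An equivariant map sends constants to constants. On constants, convolution with $W$ is multiplication by the matrix $\langle W\rangle$, and every matrix arises in this way. Hence the restrictions of the maps in a class $\mathbf F$ to $\mathbb R^D$ are exactly the corresponding fully connected flow maps. We denote this finite-dimensional class by $\mathbf F(\mathbb R^D)$.

**Lemma 3.1.** *The closure of $\mathbf F^s(\mathbb R^D)$ equals the closure of the orientation-preserving diffeomorphisms of $\mathbb R^D$. The same holds for $\mathbf F^s_\infty(\mathbb R^D)$ and $\mathbf F^c(\mathbb R^D)$, provided that $D\ge2$ or that $\psi$ is neither convex nor concave.*

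The first statement is due to Cai and Duan [3]. The second is deduced from it in Appendix A. The lemma is used only to make the closures explicit, and Theorem 4.1 does not depend on it.

## 4. Best approximation errors and exact closures

### 4.1. The main theorem

To allow different numbers of input and output channels, we include two pointwise matrices $P$ and $R$. Both may be the identity.

**Theorem 4.1.** *Let $D\ge2$, and let $\mathbf F$ be $\mathbf F^c$, $\mathbf F^s$, or $\mathbf F^s_T$ with $0<T\le\infty$. Let $P\in\mathbb R^{D\times d_x}$ be injective and $R\in\mathbb R^{d_y\times D}$ surjective. Let $\mathcal C\subset\mathcal Z^{d_x}$ be compact, and let $K=\mathcal C\cap\mathbb R^{d_x}$. Then every continuous equivariant $\mathcal O:\mathcal C\to\mathcal Z^{d_y}$ satisfies*
$$\inf_{\Phi\in\mathbf F}\ \sup_{v\in\mathcal C}\|\mathcal O(v)-R\Phi(Pv)\|\;=\;\inf_{F\in\mathbf F(\mathbb R^D)}\ \sup_{c\in K}|\mathcal O(c)-RF(Pc)|,\tag{4.1}$$
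*where the right-hand side is zero if $K$ is empty.*

**Corollary 4.2.** *Let $D\ge2$, let $\mathcal C\subset\mathcal Z^D$ be compact, and let $\mathcal O:\mathcal C\to\mathcal Z^D$ be continuous.*

(a) *For each of $\mathbf F^c$, $\mathbf F^s$ and $\mathbf F^s_\infty$, the operator $\mathcal O$ is a uniform limit of flow maps if and only if it is equivariant and its restriction to $\mathcal C\cap\mathbb R^D$ is a uniform limit of orientation-preserving diffeomorphisms of $\mathbb R^D$.*

(b) *If $\mathcal O$ is equivariant and fixes the constants in $\mathcal C$, then it is a uniform limit of maps in $\mathbf F^s_T$ for every $T>0$.*

*Proof.* Equivariance passes to limits. The rest is (4.1) with $P=R=\mathrm{id}$, combined with Lemma 3.1 for (a), and with the fact that short flows are close to the identity for (b). ∎

Part (b) applies to the unforced Navier–Stokes solution operator on compact sets of divergence-free fields in $L^2(\mathbb T^2)^2$. It also applies to *every* continuous operator on $\mathcal C$ when $\tau_g\mathcal C\cap\mathcal C=\emptyset$ for all $g\ne1_G$, because both hypotheses are then vacuous.

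The theorem also determines the number of channels needed for universality. Let $D\ge\max(d_x,d_y,2)$, and let $P$ and $R$ vary. They can always be perturbed to have full rank. So the convolutional model is universal among equivariant operators exactly when the fully connected model of width $D$ is universal among maps $\mathbb R^{d_x}\to\mathbb R^{d_y}$. With unrestricted horizon, $D=d_x+d_y$ suffices, because $(x,y)\mapsto(x,y+p(x))$ is an orientation-preserving diffeomorphism for every polynomial map $p$. For scalar operators the minimum is two, since one-channel flows are monotone on constants.

### 4.2. Linear maps, shears and encoders

The proof needs five lemmas. By the Peter–Weyl theorem [2], $\mathcal Z$ is the orthogonal sum of its isotypic components $\mathcal Z_\pi$ under the translations $\tau_g$. Each component is finite-dimensional and consists of real-analytic functions. We call the indices $\pi$ *frequencies*, and write $0$ for the frequency of the constants. On the torus, $\mathcal Z_\pi$ is spanned by the sine and cosine of one wave vector.

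For a finite set $I$ of frequencies, let $X_I=\bigoplus_{\pi\in I}\mathcal Z_\pi^D$, and let $\Pi_I$ be the orthogonal projection onto $X_I$. Bounded equivariant linear operators preserve every $X_I$. Let $\mathcal E_I$ be the algebra of equivariant linear maps of $X_I$. An element $A\in\mathcal E_I$ is determined by the linear map $L_A:X_I\to\mathbb R^D$, $L_Az=(Az)(1_G)$, because
$$(Az)(x)=L_A(\tau_x^{-1}z).\tag{4.2}$$

**Lemma 4.3.** *Let $D\ge1$.*

(a) *The map $A\mapsto L_A$ is an isomorphism from $\mathcal E_I$ onto $\mathcal L(X_I,\mathbb R^D)$. Every $A\in\mathcal E_I$ is the restriction of an admissible convolution.*

(b) *The maps $z\mapsto z+b$ with $b\in\mathbb R^D$, the projections $\Pi_I$, and the exponentials $e^A$ of bounded equivariant linear operators on $\mathcal Z^D$ are instantaneous.*

*Proof.* (a) Since $G$ is connected, an element of $X_I$ that vanishes on a nonempty open set is zero. By finite-dimensional duality, every linear map $X_I\to\mathbb R^D$ therefore has the form $z\mapsto\int W(y)z(y^{-1})\,dy=(W*z)(1_G)$ with $W$ admissible. Together with (4.2), this proves (a).

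(b) The flow of $n(W*z+b)+\psi(z)$ at time $1/n$ converges to the flow of $W*z+b$ at time $1$, by Lemma 2.2(a). Thus $z\mapsto z+b$ and $e^{W*}$ are instantaneous.

Choose a symmetric open neighborhood $U_0$ of $1_G$ with $U_0U_0\subset U$. Let $J$ be a finite set of frequencies disjoint from $I$. By (a) applied to $U_0$, there is a convolution $V$ with kernel supported in $U_0$ that vanishes on $X_I$ and is the identity on $X_J$. Then $V^*V$ is an admissible convolution. The instantaneous map $e^{-tV^*V}$ has norm at most one, is the identity on $X_I$, and equals $e^{-t}$ on $X_J$. Letting $t\to\infty$ and letting $J$ exhaust the complement of $I$ gives $\Pi_I\in\mathbf I$.

Finally, (a) gives $e^A\Pi_I=e^{W*}\Pi_I$ for some admissible $W$. As $I$ exhausts the frequencies, these maps converge to $e^A$. ∎

For disjoint finite sets $I,J$ and a continuous map $g:X_I\to X_J$, define the *shear*
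$$S_g(z)=z+g(\Pi_Iz).$$

**Lemma 4.4.** *Suppose that $D\ge2$ or $0\notin J$. Then $S_g$ is instantaneous for every continuous equivariant $g:X_I\to X_J$.*

*Proof.* Let $\mathcal S$ be the set of continuous $g:X_I\to X_J$ such that $S_{tg}\in\mathbf I$ for all $t\ge0$. Since $S_gS_h=S_{g+h}$, this is a convex cone, and it is closed under locally uniform convergence.

*Step 1: a singular conjugation.* We claim that, for every $D\ge1$ and without any condition on $J$,
$$B\,\Pi_J\,\psi(A\,\cdot+b)\in\mathcal S\qquad\text{for }A\in\exp\mathcal E_I,\ B\in\exp\mathcal E_J,\ b\in\mathbb R^D.\tag{4.3}$$
For $\epsilon>0$ put
$$A_\epsilon=A\Pi_I+\epsilon^2B^{-1}\Pi_J+\epsilon(\mathrm{id}-\Pi_I-\Pi_J).$$
This is the exponential of a bounded equivariant operator. So $z\mapsto A_\epsilon z+b$ and its inverse are instantaneous. Conjugating $e^{t\epsilon^2\psi}$ by this affine map gives the time-$t$ flow of
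$$V_\epsilon(z)=\epsilon^2A_\epsilon^{-1}\psi(A_\epsilon z+b).$$
That flow therefore lies in $\overline{\mathbf F^s_T}$ whenever $T>t\epsilon^2$.

As $\epsilon\to0$, we have $A_\epsilon\to A\Pi_I$ and $\epsilon^2A_\epsilon^{-1}\to B\Pi_J$ in operator norm. By Lemma 2.2(a), the flow of $B\Pi_J\psi(A\Pi_Iz+b)$ is instantaneous. This flow leaves $\Pi_Iz$ unchanged, so it is the shear required for (4.3).

*Step 2: the matrix $B$ is arbitrary.* Fix $A$ and $b$. The elements $B\in\mathcal E_J$ for which the map in (4.3) lies in $\mathcal S$ form a closed convex cone $\mathcal B\supset\exp\mathcal E_J$.

The compact connected group $H=G\times SO(D)$ acts on $X_J$ by $(\rho(y,Q)z)(x)=Qz(xy)$. This action commutes with the translations $\tau_g$, and the exponential map of $H$ is onto. Hence $\rho(H)\subset\exp\mathcal E_J$. By hypothesis $\rho$ has no nonzero fixed vector, so $\int_H\rho=0$. For continuous $\chi:H\to[0,1]$ we obtain
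$$-\int_H\chi\rho=\int_H(1-\chi)\rho\in\mathcal B .$$
Concentrating $\chi$ at the neutral element and normalizing gives $-\mathrm{id}\in\mathcal B$. Then every $C\in\mathcal E_J$ lies in $\mathcal B$, since $C=\lim_{t\downarrow0}(e^{tC}-\mathrm{id})/t$.

*Step 3: density.* For $p\in C(X_I)$, define an equivariant map $\Lambda_p:X_I\to\mathcal Z$ by
$$\Lambda_p(z)(x)=p(\tau_x^{-1}z).\tag{4.4}$$
Let $\mathcal A$ consist of those $p$ for which $\Pi_J(v\Lambda_p)\in\mathcal S$ for all $v\in\mathbb R^D$. This is a closed linear subspace of $C(X_I)$.

Regard $\psi$ as a map of $\mathbb R^D$, and let $\psi_i$ be a nonaffine component. Taking $B=ve_i^\top$ and using (4.2), we find that $\mathcal A$ contains $z\mapsto\psi_i(Lz+b)$ for all $b$ and all $L=L_A$ with $A\in\exp\mathcal E_I$. These $L$ are stable under positive scaling. By Lemma 4.3(a) they fill a set with nonempty interior.

Averaging over $b$, we may replace $\psi_i$ by a nonaffine mollification $\varphi$. Since $\varphi$ is Lipschitz, it is not a polynomial. So for each $m\ge0$ there are $b,u\in\mathbb R^D$ with $d^m\varphi(b)[u,\dots,u]\ne0$. One-sided difference quotients of $\lambda\mapsto\varphi(\lambda Lz+b)$ at $\lambda=0$ show that $\mathcal A$ contains
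$$z\mapsto d^m\varphi(b)[Lz,\dots,Lz].$$
This expression depends polynomially on $L$, so it lies in $\mathcal A$ for every linear $L$. Taking $Lz=\ell(z)u$ gives $\ell^m\in\mathcal A$ for every linear functional $\ell$. Such powers span the polynomials, and hence $\mathcal A=C(X_I)$.

Finally, an equivariant $g$ equals $\sum_je_j\Lambda_{p_j}$ with $p_j(z)=g_j(z)(1_G)$. Thus $g\in\mathcal S$. ∎

The next lemma provides the copy of the input described in the introduction.

**Lemma 4.5.** *Let $D\ge1$ and let $I\ni0$ be finite. There are a finite set $J$ disjoint from $I$ and an equivariant polynomial map $E:X_I\to X_J$ such that*
$$E(z)=E(z')\quad\Longrightarrow\quad z=z'\ \text{ or }\ z,z'\in\mathbb R^D.\tag{4.5}$$
*The map $E$ vanishes on $\mathbb R^D$.*

*Proof.* We first separate one pair. Let $z\ne z'$ in $X_I$ with $z$ nonconstant, and let $I'$ be any finite set of frequencies. We claim that, for some polynomial $p$, the function $\Lambda_p(z)-\Lambda_p(z')$ has a nonzero component at a frequency outside $I'$.

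Suppose not. By density, this function then lies in the finite-dimensional space $\bigoplus_{\pi\in I'}\mathcal Z_\pi$ for every continuous $p$. In particular, it is always analytic.

The stabilizer of $z$ is a proper closed subgroup of the connected group $G$, so it is nowhere dense. The set $\{x:\tau_x^{-1}z'=z\}$ is empty or a coset of this stabilizer. Choose a compact set $N\subset G$ with nonempty interior that avoids both sets. Then the compact set
$$\{z'\}\cup\{\tau_x^{-1}z,\ \tau_x^{-1}z':x\in N\}$$
does not contain $z$. Choose a continuous $p$ that vanishes on it and satisfies $p(z)=1$. Now $\Lambda_p(z)-\Lambda_p(z')$ vanishes on $N$ and equals $1$ at $1_G$. This contradicts analyticity and proves the claim.

Start with $J_0=\emptyset$ and $E_0=0$. Suppose that $E_k:X_I\to X_{J_k}$ violates (4.5) at some pair. Apply the claim to this pair with $I'=I\cup J_k$, obtaining a polynomial $p$ and a frequency $\pi\notin I'$. Set
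$$J_{k+1}=J_k\cup\{\pi\},\qquad E_{k+1}=E_k+\Pi_{\{\pi\}}(e_1\Lambda_p).$$
The two summands occupy different frequencies. Hence the real algebraic sets $\{(z,z'):E_k(z)=E_k(z')\}$ decrease strictly with $k$. By Hilbert's basis theorem the process stops, and the last map satisfies (4.5). It sends constants to constants in $X_J$, and these are zero because $0\notin J$. ∎

For a continuous map $F:\mathbb R^D\to\mathbb R^D$, write
$$M_F(z)=z-\langle z\rangle+F(\langle z\rangle).$$

**Lemma 4.6.** *Let $D\ge1$, and let $\mathcal M:\mathcal Z^D\to\mathcal Z^D$ be continuous and equivariant, with restriction $F$ to $\mathbb R^D$. Let $I,J,E$ be as in Lemma 4.5, and let $r>0$. There is a continuous equivariant $g:X_J\to X_I$ with $g(0)=0$ such that*
$$\Pi_I\circ\mathcal M\circ\Pi_I=\Pi_I\circ S_g\circ M_F\circ S_E\circ\Pi_I\qquad\text{on }\{\|z\|\le r\}.\tag{4.6}$$
*As $I$ exhausts the frequencies, the left-hand side tends to $\mathcal M$ uniformly on compact sets.*

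*Proof.* Let $B_r$ be the closed ball of radius $r$ in $X_I$. The map $h=\Pi_I\mathcal M-M_F$ on $B_r$ is equivariant and vanishes on constants. By (4.5), it factors as $h=g\circ E$, where $g$ is equivariant on $E(B_r)$ and $g(0)=0$. Since $B_r$ is compact, $E:B_r\to E(B_r)$ is a quotient map, so $g$ is continuous. Extend $g$ to $X_J$ by Tietze's theorem, and replace the extension by its equivariant average $\int_G\tau_x^{-1}g(\tau_x\,\cdot)\,dx$.

For $z\in B_r$, the function $E(z)$ has mean zero. Hence $S_E$, $M_F$ and $S_g$ act successively as
$$z\ \mapsto\ z+E(z)\ \mapsto\ M_F(z)+E(z)\ \mapsto\ \Pi_I\mathcal M(z)+E(z).$$
This proves (4.6). The last assertion holds because $\mathcal M$ is continuous and the contractions $\Pi_I$ tend to the identity uniformly on compact sets. ∎

### 4.3. Proof of the main theorem

We isolate the last step, since it will be used again for other architectures.

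**Lemma 4.7.** *Let $D\ge1$, and let $\mathbf F$ be a nonempty class of continuous equivariant self-maps of $\mathcal Z^D$ with the following property.*

> (R) *Every continuous equivariant self-map of $\mathcal Z^D$ that agrees on $\mathbb R^D$ with a member of $\mathbf F$ belongs to $\overline{\mathbf F}$.*

*Then (4.1) holds, with $\mathbf F(\mathbb R^D)$ the class of restrictions to $\mathbb R^D$.*

*Proof.* Restricting to $K$ gives the inequality "$\ge$".

For the converse, extend $\mathcal O$ to the compact set $\bigcup_g\tau_g\mathcal C$ by $\mathcal O(\tau_gv)=\tau_g\mathcal O(v)$. Equivariance makes this well defined. It is continuous because $G\times\mathcal C\to\bigcup_g\tau_g\mathcal C$ is a quotient map. The set $K$ does not change, so we may assume that $\mathcal C$ is invariant.

Fix $\Phi\in\mathbf F$, and let $\eta$ be its error on $K$. By Tietze's theorem and projection onto a ball, there is a continuous $\delta:\mathbb R^{d_x}\to\mathbb R^{d_y}$ with $|\delta|\le\eta$ and $\delta=R\Phi P-\mathcal O$ on $K$. Put $\mathcal O'(v)=\mathcal O(v)+\delta(\langle v\rangle)$. With a right inverse $R^+$ of $R$, define
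$$\mathcal M(Pv)=\Phi(Pv)+R^+\big(\mathcal O'(v)-R\Phi(Pv)\big)\quad(v\in\mathcal C),\qquad \mathcal M(c)=\Phi(c)\quad(c\in\mathbb R^D).$$
Since $P$ is injective, the two domains meet in $PK$, and there the formulas agree. So $\mathcal M$ is continuous and equivariant on a closed invariant set. Dugundji's theorem [9] extends a continuous Hilbert-space-valued map from a closed subset of a metric space to the whole space. Applying it and averaging over $G$, we extend $\mathcal M$ to a continuous equivariant self-map of $\mathcal Z^D$.

By (R), we have $\mathcal M\in\overline{\mathbf F}$. Also $R\mathcal MP=\mathcal O'$ on $\mathcal C$, and $\|\mathcal O'-\mathcal O\|\le\eta$. Thus the left-hand side of (4.1) is at most $\eta$. ∎

*Proof of Theorem 4.1.* Let $\mathcal N$ be a continuous equivariant self-map of $\mathcal Z^D$ that fixes all constants. Apply Lemma 4.6 to $\mathcal N$. Here $M_F=\mathrm{id}$, and the other factors on the right of (4.6) are instantaneous by Lemmas 4.3 and 4.4. Therefore
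$$\mathcal N\in\mathbf I.\tag{4.7}$$
Now suppose that a continuous equivariant $\mathcal M$ agrees on constants with $\Phi\in\mathbf F$. Then (4.7) applies to $\mathcal N=\Phi^{-1}\circ\mathcal M$, and Lemma 2.3 gives $\mathcal M=\Phi\circ\mathcal N\in\overline{\mathbf F}$. This is property (R), and Lemma 4.7 completes the proof. ∎

**Remark 4.8 (activations that mix channels).** For the separation structure, we used only that $\psi:\mathbb R^D\to\mathbb R^D$ is Lipschitz and not affine. So Theorem 4.1 also covers softmax. It even covers nonaffine fields of constant divergence, which are not universal in finite dimensions [4].

**Remark 4.9 (connectedness is necessary).** Let $G$ be a disconnected compact Lie group, such as a periodic grid with more than one point. The locally constant functions form a finite-dimensional space $Y\supsetneq\mathbb R^D$, which every flow maps injectively into itself. On the closed ball of radius $2$ in $Y$, consider
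$$\mathcal O(c+y)=c+(\|y\|-2)^2y,\qquad c\in\mathbb R^D,\ \langle y\rangle=0.$$
This map is equivariant and fixes constants. The function $r(r-2)^2$ takes the value $1$ with nonzero derivative at $r=1$ and at $r=(3-\sqrt5)/2$. So $\mathcal O$ is a local diffeomorphism at two distinct interior points with the same image. By stability of the Brouwer degree, no sufficiently close continuous map into $Y$ is injective. The left-hand side of (4.1) is then positive, while the right-hand side is zero.

**Remark 4.10 (the sign condition on $\sigma$).** If $\sigma\ge0$, every composition flow satisfies $\Phi(z)\ge z$. The operator $z\mapsto\langle z\rangle$ then violates (4.1). A final bias repairs this. The class $\{\Phi+c:\Phi\in\mathbf F^c,\ c\in\mathbb R^D\}$ is stable under composition, because $\Phi(\cdot+c)-c\in\mathbf F^c$. Its closure contains the flows of all constant fields, which was the only use of the sign condition. So Theorem 4.1 holds for this class with any nonaffine Lipschitz $\sigma$, including ReLU.

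## 5. Application I: One channel and Jensen's inequality

For $D=1$, Step 2 of Lemma 4.4 fails at frequency zero. For convex activations this reflects a real obstruction.

**Theorem 5.1.** *Let $D=1$. Let $\mathcal O:\mathcal Z\to\mathcal Z$ be continuous and equivariant, with restriction $f:\mathbb R\to\mathbb R$.*

(a) *Identity (4.1) holds for $\mathbf F^s$. If $\psi$ is neither convex nor concave, it also holds for $\mathbf F^c$ and every $\mathbf F^s_T$. In these cases, with unrestricted horizon, $\mathcal O$ lies in the closure if and only if $f$ is nondecreasing.*

(b) *Let $\psi$ be convex, and let $\mathbf F$ be $\mathbf F^s_\infty$ or $\mathbf F^c$. Then $\mathcal O\in\overline{\mathbf F}$ if and only if $f$ is convex and nondecreasing and*
$$\langle\mathcal O(z)\rangle\ge f(\langle z\rangle)\qquad\text{for all }z\in\mathcal Z.\tag{5.1}$$

The concave case follows by conjugating with $z\mapsto-z$.

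As an example, the solution operators of $\partial_tu=\Delta u\pm|\nabla u|$ on $L^2(\mathbb T^d)$ both fix constants. One-channel composition flows with Leaky ReLU approximate the operator with the plus sign, but not the one with the minus sign.

The proof rests on a substitute for the missing shears.

**Lemma 5.2.** *Let $D=1$, and let $J$ be finite with $0\notin J$. Let $\gamma:X_J\to[0,\infty)$ be continuous and invariant, with $\gamma(0)=0$, and regard it as a map into the constants. If $\psi$ is not concave, then $S_\gamma\in\mathbf I$. If $\psi$ is not convex, then $S_{-\gamma}\in\mathbf I$.*

*Proof.* Suppose that $\psi$ is not concave. Choose a mollification $\varphi$ of $\psi$ and a point $b$ with $\varphi''(b)>0$. Let $J'$ be any finite set with $0\notin J'$, and consider the cone $\mathcal S$ of Lemma 4.4 for maps $X_{J'}\to X_{\{0\}}$. It contains all constant maps. By (4.3) and positive averaging over the bias, it also contains $u\mapsto\langle\varphi(\lambda u+b)\rangle$ for $\lambda>0$. Since $\langle u\rangle=0$,
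$$\lambda^{-2}\big\langle\varphi(\lambda u+b)-\varphi(b)\big\rangle\longrightarrow\tfrac12\varphi''(b)\|u\|^2\qquad(\lambda\to0),$$
locally uniformly on $X_{J'}$. Hence $S_q\in\mathbf I$ for $q(u)=\|u\|^2$.

Let $I'\supset J\cup\{0\}$ be finite, and take $E':X_{I'}\to X_{J'}$ from Lemma 4.5. This map does not vanish on $X_J\setminus\{0\}$. Therefore
$$\Gamma(y)=\sqrt{\gamma(y)}\,\frac{E'(y)}{\|E'(y)\|},\qquad\Gamma(0)=0,$$
defines a continuous equivariant map $X_J\to X_{J'}$. The shears $S_{\pm\Gamma}$ are instantaneous by Lemma 4.4, and
$$S_\gamma\circ\Pi_{I'}=S_{-\Gamma}\circ S_q\circ S_\Gamma\circ\Pi_{I'}.$$
Letting $I'$ exhaust the frequencies gives $S_\gamma\in\mathbf I$. If $\psi$ is not convex, choose $\varphi''(b)<0$ and use $-q$ in place of $q$. ∎

*Proof of Theorem 5.1.* Let $\mathcal N$ be continuous and equivariant, and suppose that it fixes constants. In its factorization (4.6), put $\gamma=\langle g\rangle$, with positive and negative parts $\gamma_\pm$. Then
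$$S_g=S_{g-\gamma}\circ S_{\gamma_+}\circ S_{-\gamma_-}.\tag{5.2}$$
The first factor is instantaneous by Lemma 4.4, because $g-\gamma$ has mean zero.

(a) If $\psi$ is neither convex nor concave, Lemma 5.2 covers the other two factors, so $\mathcal N\in\mathbf I$. For $\mathbf F^s$ we may apply that lemma to both $\psi$ and $-\psi$, which gives $\mathcal N\in\overline{\mathbf F^s}$. Property (R) now follows as in Theorem 4.1, and Lemma 4.7 gives (4.1). The description of the closure follows from Lemma 3.1.

(b) *Necessity.* Let $\Phi\in\mathbf F$ have restriction $F$, generated by the scalar fields $V_t$. Each $V_t$ is convex, so its small Euler steps are convex and increasing. Hence $F$ is convex and nondecreasing. For both (2.1) and (2.2), Jensen's inequality gives
$$\frac d{dt}\langle z\rangle\ge V_t(\langle z\rangle).$$
The scalar comparison principle yields $\langle\Phi(z)\rangle\ge F(\langle z\rangle)$. All these properties pass to limits.

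*Sufficiency.* By Lemma 2.3 it suffices to treat $\mathbf F^s_\infty$. We first note that
$$\mathcal N\in\mathbf I\quad\text{if $\mathcal N$ is as above and }\langle\mathcal N(z)\rangle\ge\langle z\rangle\text{ for all }z.\tag{5.3}$$
Indeed, $\gamma\ge0$ on $E(B_r)$ in this case. So the last factor of (5.2) can be omitted without affecting (4.6).

Next, let $\beta_-<\beta_+$ be the limiting slopes of $\psi$ at $-\infty$ and $+\infty$. Dilations are instantaneous, and they conjugate $\psi$ to the fields $\lambda^{-1}\psi(\lambda\,\cdot)$. Letting $\lambda\to\infty$ in Lemma 2.2(a) shows that $\overline{\mathbf F^s_\infty}$ contains the pointwise map equal to $e^{t\beta_\pm}s$ for $\pm s\ge0$, for every $t\geq 0$.

By composing these maps with increasing affine maps, we obtain every convex increasing piecewise affine homeomorphism with finitely many pieces. By taking limits with a common Lipschitz constant, we obtain the pointwise action of every smooth convex $F$ that is affine near $\pm\infty$ and has $\inf F'>0$.

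Fix such an $F$. Write $y=z-\langle z\rangle$ and $A_\epsilon z=\langle z\rangle+\epsilon y$ for $0<\epsilon<1$. The maps $A_\epsilon^{\pm1}$ are instantaneous. Taylor's formula gives
$$F(A_\epsilon z)=F(\langle z\rangle)+\epsilon F'(\langle z\rangle)y+\epsilon r_\epsilon,\qquad |r_\epsilon|\le C\min(|y|,\epsilon y^2).$$
By dominated convergence and Dini's theorem, $\|r_\epsilon\|\to0$ uniformly on compact sets. Since $\|A_\epsilon^{-1}\|\le1/\epsilon$, the maps $A_\epsilon^{-1}\circ F\circ A_\epsilon$ converge to
$$\Psi(z)=F(\langle z\rangle)+F'(\langle z\rangle)\,(z-\langle z\rangle).$$
Thus $\Psi\in\overline{\mathbf F^s_\infty}$. It is an equivariant homeomorphism with $\langle\Psi(z)\rangle=F(\langle z\rangle)$.

Put $\mathcal O_F(z)=\mathcal O(z)+(F-f)(\langle z\rangle)$ and $\mathcal N=\Psi^{-1}\circ\mathcal O_F$. Then $\mathcal N$ fixes constants, and (5.1) gives
$$\langle\mathcal N(z)\rangle=F^{-1}(\langle\mathcal O_F(z)\rangle)\ge\langle z\rangle .$$
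By (5.3), $\mathcal O_F=\Psi\circ\mathcal N$ lies in $\overline{\mathbf F^s_\infty}$. Finally, the convex nondecreasing function $f$ is a locally uniform limit of such functions $F$, and then $\mathcal O_F\to\mathcal O$ uniformly on compact sets. ∎

## 6. Application II: Convolutional neural operators with finite depth

Fix $0<a<1$. Let $\mathbf N^{\rm res}$ and $\mathbf N^{\rm plain}$ be the sets of finite compositions of the layers
$$z\mapsto z+\sigma_a(W*z+b)\qquad\text{and}\qquad z\mapsto\sigma_a(W*z+b),$$
respectively, with $D$ channels and admissible kernels. These are the architectures obtained by time discretization in [5, Section 6]. Here the slope of the plain network is fixed in advance. The weights are unrestricted, so the layers need not be invertible. On constants these classes restrict to the fully connected networks of width $D$.

**Theorem 6.1.** *Identity (4.1) holds for $\mathbf N^{\rm res}$ when $D\ge2$, and for $\mathbf N^{\rm plain}$ when $D\ge1$.*

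*Proof.* Take $\psi=\sigma=\sigma_a$. By Lemma 4.7, it suffices to verify (R). Let $\mathcal M$ be continuous and equivariant, and suppose that its restriction $F$ is a fully connected network of the relevant type.

*Residual networks.* By positive homogeneity of $\sigma_a$, Euler steps of (2.1) are residual layers. Lemmas 2.2 and 2.3 therefore give $\mathbf I\subset\overline{\mathbf F^c}\subset\overline{\mathbf N^{\rm res}}$.

In (4.6), the map $M_F$ is evaluated only on $X_{I\cup J}$. For each weight matrix $A^\ell$ of $F$, Lemma 4.3(a) provides an admissible kernel that acts on this space as $z\mapsto A^\ell\langle z\rangle$. The corresponding layers add only constants, so they preserve $X_{I\cup J}$, and their composition equals $M_F$ there. All other factors on the right of (4.6) are instantaneous. Hence $\mathcal M\in\overline{\mathbf N^{\rm res}}$.

*Plain networks.* We first show that $\mathbf F^s\subset\overline{\mathbf N^{\rm plain}}$, along the lines of the finite-dimensional argument in [8]. Let $\mathcal A(z)=Az+W*z+b$ with a pointwise matrix $A$. Using an approximate identity, we see that the closure contains $\sigma_a\circ\mathcal A$ for every such $\mathcal A$. For $\beta>0$, let $\sigma_\beta$ denote the map with $\sigma_\beta(s)=s$ for $s\ge0$ and $\sigma_\beta(s)=\beta s$ for $s<0$. Then
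$$\sigma_\beta^{-1}(s)=-\beta^{-1}\sigma_\beta(-s).\tag{6.1}$$
It follows that $\mathcal A=\sigma_a\big(-a^{-1}\sigma_a(-\mathcal A)\big)$ lies in the closure. By Euler's method, so do the flows of $W*z+b$.

An increasing piecewise affine function with finitely many pieces, whose slopes alternate between $a$ and $1$, is a composition of $\sigma_a^{\pm1}$ and affine maps. To see this, insert its kinks one at a time. Such functions are $1$-Lipschitz and approximate $\sigma_\beta$ pointwise for every $\beta\in[a,1]$. By composition and (6.1), the closure contains $\sigma_\beta$ for all $\beta>0$. It therefore contains the flow $e^{t\psi}=e^t\sigma_{\exp((a-1)t)}$ for all $t\in\mathbb R$. Lemma 2.2(b) now gives $\mathbf F^s\subset\overline{\mathbf N^{\rm plain}}$.

Perturb the weight matrices of $F$ to invertible ones, obtaining networks $F_n\to F$ locally uniformly. Acting pointwise, $F_n$ is an equivariant homeomorphism of $\mathcal Z^D$ and belongs to $\overline{\mathbf N^{\rm plain}}$. Put
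$$\mathcal M_n(z)=\mathcal M(z)+(F_n-F)(\langle z\rangle).$$
The map $F_n^{-1}\circ\mathcal M_n$ fixes constants. It lies in $\overline{\mathbf F^s}$, by (4.7) if $D\ge2$ and by Theorem 5.1(a) if $D=1$. Thus $\mathcal M_n\in\overline{\mathbf N^{\rm plain}}$, and $\mathcal M_n\to\mathcal M$. ∎

In particular, every uniform minimum-width result for fully connected Leaky ReLU networks, such as those in [16], is also a statement about the number of channels needed for equivariant operators. Increasing the kernel support does not lower that number.

## 7. Conclusions

The universality proof for convolutional neural flow operators in [5] uses only constant latent states. We have shown that, for equivariant targets on a connected compact Lie group, these states are also the only place where a limit on the number of channels or on the time horizon has an effect, provided there are at least two channels. The best error is then exactly that of a finite-dimensional problem. With one channel, Jensen's inequality is the only additional obstruction that can occur.

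The proofs give no bounds on the depth or on the size of the kernels. The encoder uses frequencies beyond those needed to resolve the input, and Remark 4.9 shows that no single grid suffices. It would be useful to quantify how much extra resolution replaces an extra channel. We have also not treated stronger norms than $L^2$, or homogeneous spaces such as the sphere, where convolutions supply fewer linear functionals than Lemma 4.4 requires.

## Appendix A. Proof of Lemma 3.1

Mollifying the activation shows that every flow map on $\mathbb R^D$ is a locally uniform limit of orientation-preserving diffeomorphisms.

For the converse we use [3, Theorem 2.6(1)]. It states that, for a nonaffine globally Lipschitz activation $\psi$ acting coordinatewise, compositions of flows of affine fields and of $\pm\psi$ approximate every orientation-preserving diffeomorphism of $\mathbb R^D$ uniformly on compact sets. This proves the claim for $\mathbf F^s$. By Lemma 2.3, it remains to approximate the flow of $-\psi$ by maps in $\mathbf F^s_\infty(\mathbb R^D)$.

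Let $\mathcal V$ be the convex cone generated by the affine fields and the fields $A^{-1}\psi(Az+b)$ with $\det A>0$, closed under locally uniform convergence. It is invariant under orientation-preserving affine changes of coordinates. Such changes are products of affine flows. Hence, by splitting and Gronwall's inequality, the forward flow of every Lipschitz field in $\mathcal V$ lies in $\overline{\mathbf F^s_\infty(\mathbb R^D)}$. We show that $-\psi\in\mathcal V$.

Consider the closed convex cone
$$\mathcal G=\{g\in C(\mathbb R):g(z_1)e_1\in\mathcal V\}.$$
It contains the affine functions and is stable under $g\mapsto g(\lambda\,\cdot+\mu)$ for $\lambda>0$. If $D\ge2$, conjugation by $\mathrm{diag}(-1,-1,1,\dots,1)$ shows that it is also stable under $g\mapsto-g(-\,\cdot)$.

The cone $\mathcal G$ contains $\psi$. To see this, take $A=\mathrm{diag}(1,\epsilon,\dots,\epsilon)$ and $b=(0,p,\dots,p)$, where $\psi$ is differentiable at $p$. Subtract an affine field and let $\epsilon\to0$. Consequently $\mathcal G$ contains a nonaffine mollification $\varphi$ of $\psi$.

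Suppose that $\mathcal G$ contains all polynomials of degree less than $m$, where $m\ge2$. Subtract from $\varphi(\mu+\lambda s)$ its Taylor polynomial of degree $m-1$, divide by $\lambda^m$, and let $\lambda\to0$. This gives $\varphi^{(m)}(\mu)s^m\in\mathcal G$ for every $\mu$. We check that both signs occur.

- For $m\ge3$, the function $\varphi^{(m-2)}$ is bounded and nonconstant. It is therefore neither convex nor concave, so $\varphi^{(m)}$ takes both signs.
- For $m=2$ and $\psi$ neither convex nor concave, $\varphi''$ takes both signs if the mollification is fine enough.
- For $m=2$ and $D\ge2$, one sign occurs because $\varphi$ is not affine, and the symmetry $g\mapsto-g(-\,\cdot)$ supplies the other.

By induction $\mathcal G$ contains all polynomials, so $\mathcal G=C(\mathbb R)$. The same argument applies to each coordinate. Summing the fields $-\psi(z_i)e_i$ gives $-\psi\in\mathcal V$. ∎
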